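\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}} \def\E{\mathbb{E}} \def\T{\mathsf{T}}
\def\bA{\mathbb{A}} \def\bB{\mathbb{B}} \def\bC{\mathbb{C}}
\def\bD{\mathbb{D}} \def\bG{\mathbb{G}} \def\bI{\mathbb{I}}
\def\bL{\mathbb{L}} \def\bM{\mathbb{M}} \def\bS{\mathbb{S}}
\def\bT{\mathbb{T}} \def\bU{\mathbb{U}} \def\bV{\mathbb{V}}
\def\bW{\mathbb{W}} \def\cS{\mathcal{S}}
\def\hf{\hat{f}} \def\htheta{\hat{\theta}} \def\op{\mathrm{op}}
\DeclareMathOperator*{\minimize}{minimize}

\title{Bohlmann-Whittaker Filters, Smoothing Splines, and Design Gaps \\
{\Large Sharp Bounds on the Distance Between Solutions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

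\begin{document}
\maketitle

\begin{abstract}
The weighted Bohlmann-Whittaker filter is the discrete-time counterpart of the
smoothing spline. \citet{tibs} bounded the distance between the two, in the
cubic case, by a quantity as large as their estimation error. We show that the
distance is controlled by the ratio of the gaps in the design to the local
bandwidth. Our upper bound holds for every penalty order $m \geq 2$, every
design, and every tuning parameter, and we prove a matching lower bound wherever
the design is locally balanced. For design points drawn from a density bounded
above and below, the mean squared distance at the minimax tuning has exact order
$n^{-10m/(2m+1)}$. In the cubic case this is $n^{-4}$, where the previous bound
was $n^{-4/5}$, and retuning the filter cannot improve it. For any fixed
continuous design distribution and any fixed Sobolev regression function, the
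mean squared distance is of smaller order than the minimax rate.
\end{abstract}

\section{Introduction}

Smoothing by penalized least squares can be carried out on a function, or on the
list of its values, and both versions have a long history in nonparametric
regression. Suppose that we observe responses $y=(y_1,\ldots,y_n)$ at design
points $0 \leq x_1 < \cdots < x_n \leq 1$, and fix an integer $1 \leq m<n$ and a
tuning parameter $\lambda>0$. In continuous time, the standard estimator is the
{\it smoothing spline} $\hf$, which solves
\begin{equation}
\label{eq:ss}
\minimize_f \; \|y-f(x_{1:n})\|_2^2 + \lambda J(f),
\qquad J(f) = \int_0^1 (D^m f)(x)^2 \, dx.
\end{equation}
In discrete time, we have the {\it weighted Bohlmann-Whittaker (BW) filter}
$\htheta$, which solves
\begin{equation}
\label{eq:bw}
\minimize_\theta \; \|y-\theta\|_2^2 + \lambda \sum_{i=1}^{n-m} w_i
(\bD\theta)_i^2, \qquad w_i = \frac{x_{i+m}-x_i}{m}.
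\end{equation}
Here $(\bD\theta)_i$ is $m!$ times the divided difference of $\theta$ at
$x_i,\ldots,x_{i+m}$. The filter is the more elementary of the two, but most of
the available theory concerns the spline, so we would like to know how far apart
they can be. They coincide when $m=1$, and we assume $m \geq 2$ from now on.

\subsection{Motivation}

The weights in \eqref{eq:bw} were proposed by \citet{tibs}, whose Theorem 7 is
the starting point of this paper. It treats $m=2$. It shows that the penalties
in \eqref{eq:ss} and \eqref{eq:bw}, viewed as quadratic forms in the fitted
values, agree to within a factor of 3. It concludes that if the filter is run
with a tuning parameter $\lambda' \geq 3\lambda$, then
\begin{equation}
\label{eq:old}
\|\hf(x_{1:n})-\htheta\|_2^2 \leq \frac{\lambda'}{3} J(\hf).
\end{equation}
A remark after the theorem gives a similar bound for $\lambda'=\lambda$, with
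the filter's own penalty on the right. For $\lambda$ and $\lambda'$ of order
$n^{1/5}$, \eqref{eq:old} bounds the mean squared distance by $O(n^{-4/5})$,
which is enough for the filter to inherit the minimax rate of the spline
(Corollary 4 in that paper).

However, this allows the two estimators to be as far from each other as they are
from the truth, whereas in the examples of \citet{tibs} the fits with a common
$\lambda$ cannot be told apart. A better constant in the comparison of penalties
would not explain this, since the factor 3 cannot be lowered even for
evenly-spaced designs. The explanation we give is that the penalties differ
appreciably only on functions whose $m$th derivative varies on the scale of the
gaps in the design, while a fitted function varies on the scale of the
bandwidth.

\subsection{Summary}

The paper is organized as follows.

\begin{itemize}
\item Section \ref{sec:background} collects standard facts and discusses earlier
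  work.

\item Section \ref{sec:rep} shows that the difference of the two smoother
  matrices is equivalent to a gap-weighted norm of $D^{m+1}\hf$ (Theorem
  \ref{thm:rep}). For $m=2$, this gives a refinement of \eqref{eq:old} at
  $\lambda'=\lambda$.

\item Section \ref{sec:bounds} contains the main result, an explicit bound on
  the distance for all $m$, all designs, and all $\lambda$ (Theorem
  \ref{thm:upper}). It also gives a lower bound that matches on the locally
  balanced part of the design (Theorem \ref{thm:lower}).

\item Section \ref{sec:rates} derives rates. For regular designs we find the
  exact order of the distance, and show that no retuning of the filter reduces
  it (Theorem \ref{thm:regular}). At the minimax tuning, the mean squared
  distance is the {\it fifth power} of the minimax rate (Corollary
  \ref{cor:iid}). For a design drawn from an arbitrary continuous distribution,
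  it is still of smaller order than the minimax rate (Theorem \ref{thm:any}).
\end{itemize}

The longer proofs are in Appendix \ref{app:proofs}.

\subsection{Notation}

We write $D$ for differentiation and $f(x_{1:n})=(f(x_1),\ldots,f(x_n))$.
Matrices are set in blackboard letters, and $\preceq$ is the positive
semidefinite order. The Schatten norm $\|\bA\|_{(p)}$ is the $\ell_p$ norm of
the singular values of $\bA$. Thus $p=\infty$ gives the operator norm
$\|\bA\|_\op$, and $p=2$ the Frobenius norm. Unless stated otherwise, the
constants implied by $\lesssim$, $\gtrsim$, $\asymp$ depend only on $m$.

A {\it gap} is one of the open intervals $(x_j,x_{j+1})$. We let $\delta(x)$ be
the length of the gap containing $x$, and $\delta(x)=0$ if there is none. For an
interval $I$, we denote by $|I|$ its length, by $\nu(I)$ the number of design
points in it, and by $3I$ and $5I$ its concentric dilates. Integrals without
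limits are over $\R$.

\section{Background}
\label{sec:background}

\subsection{B-splines}

The facts in this subsection can be found in \citet{deboor76,deboor78}. Let
$\cS$ be the space of splines of degree $m-1$ on $\R$, with simple knots in
$x_{1:n}$, that vanish outside $[x_1,x_n]$. It has a basis of normalized
B-splines $N_1,\ldots,N_{n-m}$, where $N_i \geq 0$ is supported on
$[x_i,x_{i+m}]$ and $\int N_i=w_i$. We have $\sum_i N_i \leq 1$. If $m-1$ extra
knots are added on each side, the enlarged family sums to 1 on $(x_1,x_n)$.
Define
$$
\bG_{ij} = \int N_i N_j, \qquad \bW = \mathrm{diag}(w_1,\ldots,w_{n-m}), \qquad
\bC = \bW\bD.
$$
The Peano representation of divided differences says that
\begin{equation}
\label{eq:peano}
\big(\bC f(x_{1:n})\big)_i = \int N_i \, D^m f.
\end{equation}
Throughout, we associate with $c \in \R^{n-m}$ the spline $s=\sum_i c_iN_i$ and
the vector $a \in \R^n$ of jumps of $D^{m-1}s$ at the design points. Integration
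by parts gives $\int s\,D^mf=(-1)^m\sum_j a_jf(x_j)$ for smooth $f$, so
\begin{equation}
\label{eq:jumps}
\bC^\T c = (-1)^m a.
\end{equation}

\paragraph{Lowering the degree.}

Let $\tilde N_i$ be the normalized B-spline of degree $m-2$ with knots
$x_i,\ldots,x_{i+m-1}$. Set $\ell_i=x_{i+m-1}-x_i$ and $u_i(x)=(x-x_i)/\ell_i$.
Then $\int\tilde N_i=\ell_i/(m-1)$, and with $c_0=c_{n-m+1}=0$,
\begin{equation}
\label{eq:rec}
N_i = u_i\tilde N_i + (1-u_{i+1})\tilde N_{i+1}, \qquad
Ds = \sum_{i=1}^{n-m+1} \tilde c_i\tilde N_i, \qquad
\tilde c_i = (m-1)\frac{c_i-c_{i-1}}{\ell_i}.
\end{equation}

\paragraph{Local stability.}

Let $\gamma$ be a longest gap in the support of $N_i$, so that
$|\gamma|\geq w_i$. The formula of \citet{deboorfix} states that, for any
$x\in\gamma$,
$$
c_i=\sum_{r=0}^{m-1}(-1)^{m-1-r}(D^{m-1-r}\psi)(x)\,(D^rs)(x), \qquad
\psi(x)=\frac{1}{(m-1)!}\prod_{j=1}^{m-1}(x_{i+j}-x).
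$$
Here $|D^{m-1-r}\psi|\lesssim|\gamma|^r$ on $\gamma$. As $s$ is a polynomial on
$\gamma$, also $|D^rs|\lesssim|\gamma|^{-r-1/2}\|s\|_{L_2(\gamma)}$ there. The
same argument applies one degree lower, with $\tilde\gamma$ a longest gap in the
support of $\tilde N_i$. Hence
\begin{equation}
\label{eq:local}
w_i c_i^2 \lesssim \int_\gamma s^2, \qquad
\ell_i \tilde c_i^2 \lesssim \int_{\tilde\gamma} (Ds)^2.
\end{equation}
Summing the first bound over $i$ gives de Boor's stability inequality,
\begin{equation}
\label{eq:stab}
c^\T\bW c \lesssim c^\T\bG c.
\end{equation}

\subsection{Smoothing splines and BW filtering}

By \citet{schoenberg}, the solution of \eqref{eq:ss} is a natural spline, that
is, a function $f$ with $D^mf\in\cS$, and such a function is determined by
$f(x_{1:n})$. If $c$ is the coefficient vector of $D^mf$, then \eqref{eq:peano}
gives $\bG c=\bC f(x_{1:n})$, and $J(f)=c^\T\bG c$. It follows that
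$\hf(x_{1:n})=\bS_\lambda y$ and $\htheta=\bB_\lambda y$, where
\begin{equation}
\label{eq:smoothers}
\bS_\lambda = (\bI+\lambda\bC^\T\bG^{-1}\bC)^{-1}, \qquad
\bB_\lambda = (\bI+\lambda\bC^\T\bW^{-1}\bC)^{-1}.
\end{equation}
The optimal value in \eqref{eq:ss} is $y^\T(\bI-\bS_\lambda)y$.

\paragraph{Historical remarks.}

The filter goes back to \citet{bohlmann} and \citet{whittaker}; see \citet{tibs}
for its history, and \citet{liu} for recent work on computation. By
\eqref{eq:stab}, the two penalties agree to within a constant factor for every
$m$, so \eqref{eq:old} extends to all orders with different constants. The
factor is the squared $L_2$ condition number of the B-spline basis. This
condition number is less than $m2^m$ by \citet{scherer}, and is
$O(2^m\sqrt m\log m)$ by \citet{zhong}. Such estimates affect the constant in
\eqref{eq:old}, but not its order. On an infinite evenly-spaced grid, both
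smoothers are convolutions, and their agreement to second order can be read off
from their transfer functions. For difference penalties on evenly-spaced knots,
\citet{li} and \citet{wang} show that the limiting equivalent kernel is the one
found by \citet{silverman} for smoothing splines. For arbitrary designs, we know
of no bound on the distance that improves on the order of \eqref{eq:old}.

Several of our tools are borrowed. We work with the dual form of
\eqref{eq:smoothers}, as in \citet{reinsch}. In that form, passing from $\bG$ to
$\bW$ is the operation known as {\it mass lumping} in the finite element
literature, where the inequality $\bG\preceq\bW$ is standard; see \citet{voet}.
The partitions in Section \ref{sec:bounds} are of the kind introduced by
\citet{birman}. Estimating Schatten norms through the $\ell_p$ norm of local
masses follows the pattern of \citet{luecking}.

\section{Representation}
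\label{sec:rep}

In this section, we express the difference between the two smoothers through the
lumping error $\bL=\bW-\bG$. The first lemma identifies this error as a weighted
norm of a derivative. Its proof is in Appendix \ref{app:lump}.

\begin{lemma}
\label{lem:lump}
For every design and every $c$, we have $c^\T\bL c\asymp\int\delta^2(Ds)^2$. For
$m=2$, we have $c^\T\bL c=\frac16\int\delta^2(Ds)^2$.
\end{lemma}

The argument behind \eqref{eq:old} compares $\bL$ with $\bG$. We instead compare
it with the larger matrix $\bT=\bG+\lambda\bC\bC^\T$, which by \eqref{eq:jumps}
has the quadratic form
\begin{equation}
\label{eq:T}
c^\T\bT c = \int s^2 + \lambda\|a\|_2^2.
\end{equation}

\begin{lemma}
\label{lem:factor}
Let $\bM=\bT^{-1/2}\bL\bT^{-1/2}$ and $\bU=\lambda^{1/2}\bT^{-1/2}\bC$. Then
$\bM\succeq0$, $\|\bM\|_\op\lesssim1$, $\|\bU\|_\op\leq1$, and
\begin{equation}
\label{eq:factor}
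\bI-\bS_\lambda=\bU^\T\bU, \qquad
\bI-\bB_\lambda=\bU^\T(\bI+\bM)^{-1}\bU, \qquad
\bB_\lambda-\bS_\lambda=\bU^\T\bM(\bI+\bM)^{-1}\bU.
\end{equation}
Moreover, the coefficient vector of $D^m\hf$ is $\bT^{-1}\bC y$.
\end{lemma}

\begin{proof}
The Woodbury formula applied to \eqref{eq:smoothers} gives
\begin{equation}
\label{eq:dual}
\bI-\bS_\lambda=\lambda\bC^\T\bT^{-1}\bC, \qquad
\bI-\bB_\lambda=\lambda\bC^\T(\bT+\bL)^{-1}\bC.
\end{equation}
This yields \eqref{eq:factor}, and hence $\|\bU\|_\op\leq1$. The claims about
$\bM$ follow from $0\preceq\bL\preceq\bW$, \eqref{eq:stab}, and
$\bG\preceq\bT$. Lastly, $c=\bT^{-1}\bC y$ satisfies
$\bG c=\bC(y-\lambda\bC^\T c)=\bC\hf(x_{1:n})$, which characterizes the
coefficients of $D^m\hf$.
\end{proof}

\begin{theorem}
\label{thm:rep}
For every design, every $\lambda>0$, and every $y$,
\begin{equation}
\label{eq:rep}
\|\hf(x_{1:n})-\htheta\|_2^2 \leq y^\T(\bB_\lambda-\bS_\lambda)y \asymp
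\lambda\int\delta^2(D^{m+1}\hf)^2.
\end{equation}
For $m=2$,
\begin{equation}
\label{eq:cubic}
\|\hf(x_{1:n})-\htheta\|_2^2 \leq \frac{\lambda}{36}\int\delta^2(D^3\hf)^2
\leq \frac{\lambda}{3}J(\hf).
\end{equation}
\end{theorem}

\begin{proof}
The inequality in \eqref{eq:rep} holds because
$0\preceq\bB_\lambda-\bS_\lambda\preceq\bI$. Let $c=\bT^{-1}\bC y$. Since
$\|\bM\|_\op\lesssim1$, we have
$y^\T(\bB_\lambda-\bS_\lambda)y\asymp y^\T\bU^\T\bM\bU y=\lambda c^\T\bL c$, and
Lemma \ref{lem:lump} gives \eqref{eq:rep}.

Now let $m=2$. A linear function $s$ on a gap $\gamma$ satisfies
$|\gamma|^2\int_\gamma(Ds)^2\leq12\int_\gamma s^2$. This proves the second
inequality in \eqref{eq:cubic}. It also shows that $\bL\preceq2\bG$, that is,
$\frac32\bL\preceq\bW$. Let $e=c-(\bT+\bL)^{-1}\bC y$. Then
$(\bW+\lambda\bC\bC^\T)e=\bL c$, and $\htheta-\hf(x_{1:n})=\lambda\bC^\T e$ by
\eqref{eq:dual}. Therefore
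$$
\frac1\lambda\|\hf(x_{1:n})-\htheta\|_2^2 = e^\T\bL c-e^\T\bW e
\leq \frac16c^\T\bL c+\frac32e^\T\bL e-e^\T\bW e \leq \frac16c^\T\bL c,
$$
and Lemma \ref{lem:lump} gives the first inequality.
\end{proof}

\section{Bounds on the distance}
\label{sec:bounds}

The bounds in Theorem \ref{thm:rep} involve the fitted spline. We now replace
them by quantities that can be computed from the design and $\lambda$ alone.

\subsection{Upper bound}

\begin{definition}
The {\it coarseness} of the design in a bounded open interval $I$ is
$$
\eta(I)=\frac{1}{|I|^3}\sum_{\text{gaps }\gamma}|\gamma\cap I|^3 \;\in\; [0,1].
$$
A {\it $\lambda$-admissible partition} consists of open intervals
$I_k=(z_{k-1},z_k)$, $k=1,\ldots,r$, called {\it cells}, where
$z_0<\cdots<z_r$, $z_0\leq x_1$, $x_n\leq z_r$, and
\begin{equation}
\label{eq:adm}
\nu(I_k)\,|I_k|^{2m-1}\leq\lambda, \quad k=1,\ldots,r.
\end{equation}
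We write $\eta=(\eta(I_1),\ldots,\eta(I_r))$ for its vector of coarseness values.
\end{definition}

Where the design has density $\rho$, the longest cells allowed by
\eqref{eq:adm} have length about $(\lambda/(n\rho))^{1/(2m)}$, which is the
local bandwidth of \citet{silverman}. For such a cell, $\eta(I)$ is an average
of the squared ratio of gap to bandwidth. The next lemma says that on a cell,
the form \eqref{eq:T} controls $Ds$ pointwise, however the design points are
arranged.

\begin{lemma}
\label{lem:point}
Let $I$ be an open interval of length $L$ with $\nu(I)L^{2m-1}\leq\lambda$. Then
for all $s\in\cS$ and $x\in I\setminus x_{1:n}$,
\begin{equation}
\label{eq:point}
L^3(Ds)(x)^2\lesssim\int_Is^2+\lambda\sum_{x_j\in I}a_j^2.
\end{equation}
\end{lemma}

\begin{proof}
On $I$ we have $s=q+v$, where $q$ is a polynomial of degree at most $m-1$ and
$v(x)=\sum_{x_j\in I}a_j(x-x_j)_+^{m-1}/(m-1)!$. With $A=\sum_{x_j\in I}|a_j|$,
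we have $|v|\leq AL^{m-1}$ and $|Dv|\leq AL^{m-2}$ on $I$. By the equivalence of
norms on polynomials,
$$
L^3\sup_I\,(Dq)^2\lesssim\int_Iq^2\lesssim\int_Is^2+A^2L^{2m-1}.
$$
Also $L^3(Dv)^2\leq A^2L^{2m-1}$. By Cauchy-Schwarz and the assumption,
$A^2L^{2m-1}\leq\lambda\sum_{x_j\in I}a_j^2$.
\end{proof}

\begin{theorem}
\label{thm:upper}
For every $m\geq2$, every design, every $\lambda>0$, and every
$\lambda$-admissible partition,
\begin{equation}
\label{eq:schatten}
\|\bB_\lambda-\bS_\lambda\|_{(p)}\lesssim\|\eta\|_p, \quad 1\leq p\leq\infty.
\end{equation}
Furthermore, for every $y$,
\begin{equation}
\label{eq:dist}
\|\hf(x_{1:n})-\htheta\|_2^2\lesssim\|\eta\|_\infty^2\cdot
\min_f\Big\{\|y-f(x_{1:n})\|_2^2+\lambda J(f)\Big\},
\end{equation}
and for a constant $C_m$ depending only on $m$,
\begin{equation}
\label{eq:sim}
\bI-\bB_\lambda\preceq\bI-\bS_\lambda\preceq
(1+C_m\|\eta\|_\infty)(\bI-\bB_\lambda).
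\end{equation}
\end{theorem}

\begin{proof}
We will show that $\|\bM\|_{(p)}\lesssim\|\eta\|_p$. All three claims then
follow from \eqref{eq:factor}, since $\|\bU\|_\op\leq1$ and $\|\bU y\|_2^2$ is
the minimum in \eqref{eq:dist}.

Call a gap {\it long} if it contains a cell. Any other gap $\gamma$ meets at
most two cells, so some cell $I$ has $|\gamma\cap I|\geq|\gamma|/2$. As $Ds$ is
a polynomial on $\gamma$, for this cell
$$
|\gamma|^2\int_\gamma(Ds)^2\lesssim|\gamma\cap I|^2\int_{\gamma\cap I}(Ds)^2.
$$
Let $\mathcal F$ be the list of all cells and all long gaps. For a cell $I$, let
$\mu_I$ be the measure with density $|\gamma\cap I|^2/|I|^3$ on each piece
$\gamma\cap I$; its mass is $\kappa_I=\eta(I)$. For a long gap $I$, let $\mu_I$
be the uniform measure on $I$ of mass $\kappa_I=1$. Each long gap contains its
own cell of coarseness 1, so $\|\kappa\|_p\leq2\|\eta\|_p$. By Lemma
\ref{lem:lump},
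\begin{equation}
\label{eq:split}
c^\T\bL c\lesssim\sum_{I\in\mathcal F}\int_I|I|^3(Ds)^2\,d\mu_I.
\end{equation}

For $I\in\mathcal F$, let $\bT_I$ be the matrix of the quadratic form in $c$ on
the right side of \eqref{eq:point}. The cells are disjoint, and so are the long
gaps, hence $\sum_I\bT_I\preceq2\bT$. Lemma \ref{lem:point} applies to every
$I\in\mathcal F$, since a gap has $\nu(I)=0$. It says that the linear functional
$c\mapsto|I|^{3/2}(Ds)(x)$ is bounded by a constant times
$\|\bT_I^{1/2}c\|_2$. The functional can therefore be written as
$v_I(x)^\T\bT_I^{1/2}c$, with $v_I(x)$ in the range of $\bT_I$ and
$\|v_I(x)\|_2\lesssim1$. The matrix $\bA_I=\int v_Iv_I^\T d\mu_I$ is positive
semidefinite, so $\|\bA_I\|_{(p)}\leq\mathrm{tr}(\bA_I)\lesssim\kappa_I$.

Let $\bA$ be block diagonal with blocks $\bA_I$, and let $\bV$ be formed by
stacking the matrices $\bT_I^{1/2}\bT^{-1/2}$. Then $\bV^\T\bV\preceq2\bI$, and
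\eqref{eq:split} says that $\bM$ is at most a constant multiple of
$\bV^\T\bA\bV$ in the semidefinite order. Thus
$\|\bM\|_{(p)}\lesssim\|\bA\|_{(p)}\lesssim\|\kappa\|_p\lesssim\|\eta\|_p$.
\end{proof}

\begin{remark}
In \eqref{eq:sim}, the constant-factor similarity of the penalties is replaced
by a similarity of the residual operators, with a factor that tends to 1 as the
design is refined. The case $p=1$ of \eqref{eq:schatten} bounds
$\mathrm{tr}(\bB_\lambda)-\mathrm{tr}(\bS_\lambda)$, the difference in degrees
of freedom. Since \eqref{eq:dist} is deterministic, it also holds when $\lambda$
is chosen from the data.
\end{remark}

\subsection{Lower bound}

A cell contributes its full coarseness to the distance, provided that the design
on both sides of it has the density suggested by its length.

\begin{definition}
Let $\tau\in(0,1]$, and let $I$ be an open interval of length $L$. Divide each
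of the two components of $3I\setminus I$ into $4m$ open parts of equal length.
We call $I$ {\it $\tau$-balanced} if each part contains at least
$\tau\lambda/L^{2m-1}$ design points, and $\nu(5I)\leq\lambda/(\tau L^{2m-1})$.
\end{definition}

The arrangement of the points inside $I$ is unrestricted. The following lemma,
proved in Appendix \ref{app:test}, gives a response vector whose smoothing
spline is known exactly on $I$.

\begin{lemma}
\label{lem:test}
If $I$ is $\tau$-balanced and has length $L$, then there is a vector
$y_I\in\R^n$, vanishing at the design points outside $3I$, with
$\|y_I\|_2^2\lesssim\lambda L^3/\tau$, whose smoothing spline $F_I$ has the
following properties: $F_I=0$ outside $3I$, $D^{m+1}F_I=1$ on $I$, and
$|D^{m+1}F_I|\lesssim1$ almost everywhere.
\end{lemma}

\begin{theorem}
\label{thm:lower}
For every design, every $\lambda>0$, and any disjoint $\tau$-balanced intervals
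$I_1,\ldots,I_r$,
\begin{equation}
\label{eq:lower}
\|\bB_\lambda-\bS_\lambda\|_{(p)}\geq c_{m,\tau}
\big\|(\eta(I_1),\ldots,\eta(I_r))\big\|_p, \quad 1\leq p\leq\infty,
\end{equation}
where $c_{m,\tau}>0$ depends only on $m,\tau$. If the dilates $3I_k$ are
disjoint, then for each $j\leq r$, the $j$th largest eigenvalue of
$\bB_\lambda-\bS_\lambda$ is $\gtrsim\tau$ times the $j$th largest of the
$\eta(I_k)$.
\end{theorem}

\begin{proof}
Suppose first that the dilates $3I_k$ are disjoint. The vectors $y_{I_k}$ are
nonzero and orthogonal. For $y=\sum_k\alpha_ky_{I_k}$, we have
$D^{m+1}\hf=\alpha_k$ on $I_k$. Using \eqref{eq:rep} and
$\int_I\delta^2\geq|I|^3\eta(I)$,
$$
y^\T(\bB_\lambda-\bS_\lambda)y\gtrsim\lambda\sum_k\alpha_k^2|I_k|^3\eta(I_k)
\gtrsim\tau\sum_k\eta(I_k)\|\alpha_ky_{I_k}\|_2^2.
$$
The claim about eigenvalues follows from the Courant-Fischer theorem, and it
implies \eqref{eq:lower} in this case.

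In general, join two of the intervals by an edge if their triple dilates meet.
Suppose that $I,I'$ are joined and $|I'|\leq|I|/3$. Then $3I'\subseteq5I$, and
balance gives $\tau\lambda/|I'|^{2m-1}\leq\lambda/(\tau|I|^{2m-1})$. So the
lengths of joined intervals have ratio at most $\max\{3,\tau^{-2}\}$. As the
intervals are disjoint, the degree of this graph is bounded in terms of $\tau$.
Greedy coloring splits the intervals into a bounded number of classes, each with
disjoint triple dilates. Apply the first case to the class whose coarseness
values have the largest $\ell_p$ norm.
\end{proof}

Thus $\|\bB_\lambda-\bS_\lambda\|_{(p)}$ has exact order $\|\eta\|_p$ whenever
the $\tau$-balanced cells of an admissible partition carry a fixed fraction of
$\|\eta\|_p$.

\section{Rates}
\label{sec:rates}

We now assume that $y_i=f_0(x_i)+\epsilon_i$, where $J(f_0)<\infty$ and, given
the design, the errors are uncorrelated with mean zero and unit variance. Then,
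given the design,
\begin{equation}
\label{eq:mse}
\E\|\hf(x_{1:n})-\htheta\|_2^2=\|(\bB_\lambda-\bS_\lambda)f_0(x_{1:n})\|_2^2+
\|\bB_\lambda-\bS_\lambda\|_{(2)}^2.
\end{equation}
We parametrize $\lambda$ by the global bandwidth $h=(\lambda/n)^{1/(2m)}$. The
minimax rate $n^{-2m/(2m+1)}$ over a Sobolev ball corresponds to
$h\asymp n^{-1/(2m+1)}$, at which $h^{2m}\asymp1/(nh)$.

\subsection{Arbitrary designs}

\begin{corollary}
\label{cor:all}
For every fixed design and every $\lambda$-admissible partition,
\begin{equation}
\label{eq:risk}
\E\|\hf(x_{1:n})-\htheta\|_2^2\lesssim
\|\eta\|_\infty^2\,\lambda J(f_0)+\|\eta\|_2^2.
\end{equation}
In particular, if $h\leq1$, then
$\frac1n\E\|\hf(x_{1:n})-\htheta\|_2^2\lesssim h^{2m}J(f_0)+1/(nh)$.
\end{corollary}

\begin{proof}
In \eqref{eq:mse}, apply \eqref{eq:dist} with $y=f_0(x_{1:n})$ and $f=f_0$, and
apply \eqref{eq:schatten} with $p=2$. For the second claim, use the {\it greedy
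partition}: set $z_0=0$, and let $z_k$ be the largest number not exceeding 1 for
which \eqref{eq:adm} holds, stopping when $z_k=1$. Every cell but the last
satisfies
\begin{equation}
\label{eq:greedy}
\nu\big((z_{k-1},z_k]\big)\,|I_k|^{2m-1}\geq\lambda=nh^{2m}.
\end{equation}
Such a cell either has length at least $h$, or accounts for at least $nh$ design
points. Hence $\|\eta\|_2^2\leq r\leq1+2/h$.
\end{proof}

\begin{remark}
\label{rem:cluster}
The second claim extends the order of \eqref{eq:old} to all $m$. At the minimax
tuning, it cannot be improved uniformly over designs. To see this, let $h$ be
small and $nh$ large, set $R=\lceil8m/h\rceil$, and divide the design points as
equally as possible among the intervals $[j/R,(j+\frac12)/R]$,
$j=0,\ldots,R-1$. Let $|I|=h$ and $5I\subseteq[0,1]$. Each part of
$3I\setminus I$ contains a whole cluster, so $I$ is $\tau$-balanced with $\tau$
depending only on $m$. Also $I$ contains a gap of length at least $1/(2R)$, so
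$\eta(I)\gtrsim1$. Theorem \ref{thm:lower} then gives
$\frac1n\|\bB_\lambda-\bS_\lambda\|_{(2)}^2\gtrsim1/(nh)$.
\end{remark}

\subsection{Regular designs}

For $\beta\in(0,1]$ and $h_0>0$, call the design {\it $(\beta,h_0)$-regular} if
every open interval $I\subseteq[0,1]$ with $|I|\geq h_0$ satisfies
\begin{equation}
\label{eq:regular}
\beta n|I|\leq\nu(I)\leq\frac{n|I|}{\beta}, \qquad
\int_I\delta^2\leq\frac{|I|}{\beta n^2}.
\end{equation}
For example, the design $x_i=i/n$ is $(\frac12,\frac2n)$-regular. Regularity
places no lower bound on individual gaps. The next two results are proved in
Appendices \ref{app:regular} and \ref{app:iid}.

\begin{theorem}
\label{thm:regular}
There is a constant $C$, depending only on $m,\beta$, such that for every
$(\beta,h_0)$-regular design, whenever $Ch_0\leq h\leq1/C$,
$$
\|\bB_\lambda-\bS_\lambda\|_{(p)}\asymp
\inf_{\lambda'>0}\|\bB_{\lambda'}-\bS_\lambda\|_{(p)}\asymp
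\frac{h^{-1/p}}{(nh)^2}, \quad 1\leq p\leq\infty.
$$
The implied constants depend only on $m,\beta$.
\end{theorem}

\begin{corollary}
\label{cor:iid}
Let the design points be sorted i.i.d.\ draws from a density on $[0,1]$ that is
bounded above and bounded away from zero. Let $\lambda=c_0n^{1/(2m+1)}$ and
$J(f_0)\leq C_0$, for constants $c_0,C_0>0$. Then for all large $n$,
\begin{equation}
\label{eq:fifth}
\frac1n\E\|\hf(x_{1:n})-\htheta\|_2^2\asymp n^{-\frac{10m}{2m+1}},
\end{equation}
with constants depending only on $m,c_0,C_0$ and the bounds on the density. The
lower bound continues to hold if the filter uses any other tuning parameter,
chosen as a function of the design.
\end{corollary}

\begin{remark}
For $m=2$, the rate in \eqref{eq:fifth} is $n^{-4}$, compared with the
$n^{-4/5}$ given by \eqref{eq:old}. For every $m\geq2$, it implies that
$\max_i|\hf(x_i)-\htheta_i|=O_P(n^{-3/2})$, far below the parametric rate
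$n^{-1/2}$. So in this setting, exact asymptotic risk constants and limit laws
for the fitted values of the spline carry over to the filter. Also, by Theorem
\ref{thm:regular} with $p=1$, their degrees of freedom differ by
$O_P(n^{-2}h^{-3})$, which tends to zero.
\end{remark}

\subsection{Arbitrary design distributions}

Corollary 4 of \citet{tibs} asks only that the design distribution be
continuous. It may be singular, and its support may have holes. The order of
\eqref{eq:old} can be improved in this generality as well. The proof is in
Appendix \ref{app:any}.

\begin{theorem}
\label{thm:any}
Let the design points be sorted i.i.d.\ draws from a fixed continuous
distribution on $[0,1]$, and fix $f_0$ with $J(f_0)<\infty$. If $h\to0$ and
$nh\to\infty$, then
$$
\frac1n\E\|\hf(x_{1:n})-\htheta\|_2^2=o\bigg(h^{2m}+\frac1{nh}\bigg).
$$
For $\lambda=c_0n^{1/(2m+1)}$, the right-hand side is $o(n^{-2m/(2m+1)})$.
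\end{theorem}

\section{Discussion}

We have shown that the weighted BW filter approximates the smoothing spline to
second order in the ratio of gap to local bandwidth, and that this order is
exact on locally balanced designs. Two questions remain. First, although
\eqref{eq:rep} is two-sided for every design, the explicit lower bound in
Theorem \ref{thm:lower} requires balance. We do not have an explicit formula for
the order of $\|\bB_\lambda-\bS_\lambda\|_\op$ that covers all designs,
including those with isolated clusters or with holes much wider than the
bandwidth. Second, we have not identified the limiting constant in
\eqref{eq:fifth}.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:lump}}
\label{app:lump}

Add $m-1$ knots on each side of the design, and give the new B-splines
coefficient zero. Since the enlarged family sums to 1 on $(x_1,x_n)$,
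\begin{equation}
\label{eq:var}
c^\T\bL c=\int_{x_1}^{x_n}\Big(\sum_ic_i^2N_i-s^2\Big)
=\int_{x_1}^{x_n}\sum_{i<j}(c_i-c_j)^2N_iN_j.
\end{equation}
For $m=2$, a gap $\gamma$ carries two B-splines. Their product has integral
$|\gamma|/6$, and their coefficients differ by $|\gamma|\,Ds$. This gives the
stated equality.

For general $m$, let $d_i=c_i-c_{i-1}$, which vanishes unless
$1\leq i\leq n-m+1$. We show that both sides in the lemma are comparable to
$\sum_i\ell_id_i^2$.

On the gap $(x_j,x_{j+1})$, only $N_{j-m+1},\ldots,N_j$ are nonzero. There the
integrand in \eqref{eq:var} is at most the squared range of their coefficients,
and hence at most $(m-1)\sum_{i=j-m+2}^jd_i^2$. A given $i$ occurs for
$j=i,\ldots,i+m-2$, and these gaps have total length $\ell_i$. Thus
$c^\T\bL c\leq(m-1)\sum_i\ell_id_i^2$.

For the reverse bound, keep only adjacent pairs in \eqref{eq:var}. By
\eqref{eq:rec}, $N_{i-1}N_i\geq u_i(1-u_i)\tilde N_i^2$. Consider the set where
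$\frac1{4m}\leq u_i\leq1-\frac1{4m}$. On it $u_i(1-u_i)\geq1/(8m)$. As
$0\leq\tilde N_i\leq1$, the integral of $\tilde N_i$ over this set is at least
$\ell_i/(m-1)-\ell_i/(2m)\geq\ell_i/(2m)$, so that of $\tilde N_i^2$ is at least
$\ell_i/(4m^2)$. Thus $c^\T\bL c\geq\sum_i\ell_id_i^2/(32m^3)$.

Finally, $\sum_i\ell_id_i^2\asymp\sum_i\ell_i^3\tilde c_i^2$ by \eqref{eq:rec}.
We have $(Ds)^2\leq\sum_i\tilde c_i^2\tilde N_i$, and $\delta\leq\ell_i$ on the
support of $\tilde N_i$, so $\int\delta^2(Ds)^2\leq\sum_i\ell_i^3\tilde c_i^2$.
Conversely, a longest gap $\tilde\gamma$ in that support has length at least
$\ell_i/(m-1)$, so \eqref{eq:local} gives
$\ell_i^3\tilde c_i^2\lesssim\int_{\tilde\gamma}\delta^2(Ds)^2$. Each gap is
used for at most $m-1$ indices $i$, and summing completes the proof.

\subsection{Proof of Lemma \ref{lem:test}}
\label{app:test}

Let $z$ be the left endpoint of $I$, and $q(x)=(x-z)^{m+1}/(m+1)!$. Since
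$m\geq2$, the degree of $q$ is at most $2m-1$. On each side of $I$, keep every
second one of the $4m$ parts. Select one design point from each kept part,
giving $t_1<\cdots<t_{2m}$ on the left and $t'_1<\cdots<t'_{2m}$ on the right.
Within each group, the points are at least $L/(4m)$ apart.

For any $2m$ distinct points, the polynomials $(x-t_j)^{2m-1}$ form a basis for
the polynomials of degree at most $2m-1$. Hence there are unique coefficients
with
$$
q(x)=\sum_{j=1}^{2m}b_j(x-t_j)^{2m-1}=\sum_{j=1}^{2m}b'_j(x-t'_j)^{2m-1}.
$$
Rescale to $L=1$. The coefficients are continuous functions of the points, which
range over a compact set of separated configurations. Scaling back, we get
$|b_j|,|b'_j|\lesssim L^{2-m}$. The spline
$$
\sum_{j=1}^{2m}b_j(x-t_j)_+^{2m-1}-\sum_{j=1}^{2m}b'_j(x-t'_j)_+^{2m-1}
$$
vanishes outside $[t_1,t'_{2m}]$ and equals $q$ on $I$. In absolute value, it is
$\lesssim L^{m+1}$, and its derivative of order $m+1$ is $\lesssim1$.

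Let $F_I$ be the average of these splines over all selections. It has the same
bounds, equals $q$ on $I$, and vanishes outside $3I$. Moreover $s=D^mF_I$
belongs to $\cS$; let $c,a$ be its coefficients and jumps. A point in a kept
part $P$ is selected with frequency $1/\nu(P)$, so its jump satisfies
$|a_j|\lesssim L^{2-m}/\nu(P)$. All other jumps are zero. By balance,
$$
\|a\|_2^2\lesssim\sum_P\frac{L^{4-2m}}{\nu(P)}\lesssim\frac{L^3}{\tau\lambda},
\qquad
\|F_I(x_{1:n})\|_2^2\lesssim\nu(3I)L^{2m+2}\leq\frac{\lambda L^3}{\tau}.
$$
Set $y_I=F_I(x_{1:n})+\lambda\bC^\T c$. By \eqref{eq:jumps}, it has the required
support and norm. As $c=\bG^{-1}\bC F_I(x_{1:n})$, \eqref{eq:smoothers} gives
$\bS_\lambda y_I=F_I(x_{1:n})$. Since $F_I$ is a natural spline, it is the
smoothing spline for $y_I$.

\subsection{Proof of Theorem \ref{thm:regular}}
\label{app:regular}

In this proof, constants depend on $m,\beta$. Write $\varepsilon=(nh)^{-2}$. We
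take $C$ large enough that all intervals to which \eqref{eq:regular} is applied
have length at least $h_0$, and that $5Kh\leq1$ for the constant $K$ chosen
below.

\paragraph{Upper bound.}

Divide $[0,1]$ into $\lceil1/(\beta h)\rceil$ equal cells, of length
$L\in[\beta h/2,\beta h]$. Then $\nu(I)L^{2m-1}\leq nL^{2m}/\beta\leq\lambda$,
so the partition is admissible. Also
$\eta(I)\leq L^{-3}\int_I\delta^2\lesssim\varepsilon$. Theorem \ref{thm:upper}
gives $\|\bB_\lambda-\bS_\lambda\|_{(p)}\lesssim\varepsilon h^{-1/p}$.

It remains to show that for every $\lambda'$, the matrix
$\bB_{\lambda'}-\bS_\lambda$ has $\gtrsim1/h$ eigenvalues of absolute value
$\gtrsim\varepsilon$.

\paragraph{Balanced intervals.}

For $K\geq1$, take $\lfloor1/(5Kh)\rfloor$ intervals $I_k$ of length $L=Kh$,
whose dilates $5I_k$ are disjoint and lie in $[0,1]$. As
$\lambda/L^{2m-1}=nL/K^{2m}$, \eqref{eq:regular} shows that they are
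$\tau$-balanced with $\tau=\beta/(5mK^{2m})$. The design cuts $I_k$ into
$\nu(I_k)+1\leq2nL/\beta$ pieces, each contained in a gap. By convexity,
$\eta(I_k)\geq(\nu(I_k)+1)^{-2}\gtrsim(nL)^{-2}$.

Taking $K=1$ in Theorem \ref{thm:lower}, we find a constant $c_1>0$ such that
$\bB_\lambda-\bS_\lambda$ has $\gtrsim1/h$ eigenvalues that are at least
$t=c_1\varepsilon$. In particular $t\leq1$. Set $\lambda_1=(1+t)\lambda$.

\paragraph{The case $\lambda'\leq\lambda_1$.}

By \eqref{eq:smoothers}, $\bB_{\lambda'}$ decreases in $\lambda'$ in the
semidefinite order, and
$$
\|\bB_\lambda-\bB_{\lambda_1}\|_\op\leq
\sup_{z\geq0}\frac{tz}{(1+z)(1+(1+t)z)}\leq\frac t4.
$$
Hence $\bB_{\lambda'}-\bS_\lambda\succeq\bB_\lambda-\bS_\lambda-(t/4)\bI$, so
the left side has $\gtrsim1/h$ eigenvalues that are at least $3t/4$.

\paragraph{The case $\lambda'\geq\lambda_1$.}

Use the intervals of length $L=Kh$, with $K$ to be chosen. Let
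$y=\sum_k\alpha_ky_{I_k}$, and let $c=\bT^{-1}\bC y$ be the coefficients of
$s=D^m\hf$. On $I_k$, the function $s$ is linear with slope $\alpha_k$. Further,
$|Ds|\lesssim|\alpha_k|$ on $3I_k$, and $s$ vanishes outside these dilates. By
Lemma \ref{lem:lump} and \eqref{eq:regular},
$$
c^\T\bG c\geq\frac{L^3}{12}\|\alpha\|_2^2, \qquad
c^\T\bL c\lesssim\frac{L}{n^2}\|\alpha\|_2^2
=\frac{\varepsilon L^3}{K^2}\|\alpha\|_2^2,
$$
where the implied constant does not depend on $K$. Fix $K$, depending only on
$m,\beta$, so large that $c^\T\bL c\leq(t/2)\,c^\T\bG c$ for all $\alpha$.

By \eqref{eq:dual} at $\lambda_1$, we have
$\bI-\bB_{\lambda_1}=\lambda\bC^\T\bT_1^{-1}\bC$, where
$$
\bT_1=\frac{\bW}{1+t}+\lambda\bC\bC^\T=\bT-\frac{t\bG-\bL}{1+t}.
$$
Since $\bT_1$ is positive definite, $v^\T\bT_1^{-1}v\geq2c^\T v-c^\T\bT_1c$ for
every $v$. Take $v=\bC y=\bT c$, and note that
$y^\T(\bI-\bS_\lambda)y=\lambda c^\T\bT c$. This gives
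$$
y^\T(\bS_\lambda-\bB_{\lambda'})y\geq y^\T(\bS_\lambda-\bB_{\lambda_1})y
\geq\lambda\frac{c^\T(t\bG-\bL)c}{1+t}
\geq\frac{t\lambda L^3}{48}\|\alpha\|_2^2\gtrsim t\|y\|_2^2,
$$
where the last step uses Lemma \ref{lem:test}. These vectors $y$ form a space of
dimension $\gtrsim1/h$, and the Courant-Fischer theorem completes the proof.

\subsection{Proof of Corollary \ref{cor:iid}}
\label{app:iid}

Constants here may depend on the quantities listed in the corollary. We first
show that for a constant $\beta$, the design is $(\beta,n^{-1/2})$-regular with
probability $1-O(n^{-10})$.

Let $\Phi$ be the distribution function, and set $x_0=0$, $x_{n+1}=1$. The
differences $\Phi(x_{j+1})-\Phi(x_j)$, $j=0,\ldots,n$, can be represented as
$Z_j/\sum_kZ_k$ for i.i.d.\ standard exponential variables $Z_j$. They are
comparable to the spacings $x_{j+1}-x_j$. Let $M_0=\lceil n^{1/4}\rceil$. For
every fixed even $q$, the centered sums of $Z_j$ and of $Z_j^3$ over $M$ indices
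have $q$th moments $O(M^{q/2})$. Take $q$ large, and apply Markov's inequality
and a union bound. With probability $1-O(n^{-10})$, every run of $M\geq M_0$
consecutive indices then has $M/2\leq\sum Z_j\leq2M$ and $\sum Z_j^3\leq7M$. On
this event, every run of $M\geq M_0$ spacings has total length $\asymp M/n$, and
sum of cubes $\lesssim M/n^3$.

An open interval $I\subseteq[0,1]$ is covered by $\nu(I)+1$ consecutive
spacings, and contains at least $\nu(I)-1$ of them. Suppose that
$|I|\geq n^{-1/2}$. For large $n$ we must have $\nu(I)>M_0$, as otherwise
$|I|\lesssim M_0/n$. It follows that $\nu(I)\asymp n|I|$, and
$\int_I\delta^2\lesssim\nu(I)/n^3\lesssim|I|/n^2$. This is \eqref{eq:regular}.

Since $h\asymp n^{-1/(2m+1)}$, Theorem \ref{thm:regular} applies on this event
for large $n$. The partition in its proof has
$\|\eta\|_\infty\lesssim(nh)^{-2}$ and $\|\eta\|_2^2\lesssim(nh)^{-4}/h$. By
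\eqref{eq:risk}, the conditional mean squared distance is
$\lesssim(nh)^{-4}(h^{2m}+1/(nh))\asymp(nh)^{-5}$. By Theorem \ref{thm:regular}
with $p=2$, the variance term alone is $\gtrsim(nh)^{-5}$, whatever the tuning
parameter of the filter. Off the event, the conditional mean squared distance is
$O(1)$ by Corollary \ref{cor:all}, which contributes $O(n^{-10})$. As
$(nh)^{-5}\asymp n^{-10m/(2m+1)}$, the result follows.

\subsection{Proof of Theorem \ref{thm:any}}
\label{app:any}

We treat the two terms in \eqref{eq:mse} separately.

\paragraph{The variance term.}

Use the greedy partition. Since $\|\eta\|_2^2\leq\|\eta\|_1$, it suffices by
Theorem \ref{thm:upper} to show that $\E\|\eta\|_1=o(1/h)$. The last cell
contributes at most 1, and we set it aside. Fix an integer $K\geq1$.

At most $1/(Kh)$ cells are longer than $Kh$. By \eqref{eq:greedy}, a cell
shorter than $h/K$ accounts for at least $Knh$ design points, so there are at
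most $1/(Kh)$ of these as well. The remaining cells have lengths in $[h/K,Kh]$,
and there are at most $K/h$ of them. Call such a cell {\it bad} if it contains
an open interval of length $h/K^2$ with no design points. If it is not bad, then
$\eta(I)\leq K^{-2}$. Therefore
$$
\|\eta\|_1\leq1+\frac{3}{Kh}+\#\{\text{bad cells}\}.
$$

Let $A_n(x)$ be the event that the window $[x-Kh,x+Kh]$ contains at least
$nhK^{1-2m}$ design points, and also contains an open interval of length $h/K^2$
with none. By \eqref{eq:greedy}, $A_n(x)$ occurs for every $x$ in a bad cell.
The expected number of bad cells is thus at most
$(K/h)\int_0^1\Pr(A_n(x))\,dx$.

The distribution function $\Phi$ has a finite derivative at almost every
$x\in(0,1)$. If $\Phi'(x)=0$, then the expected number of points in the window
is $o(nh)$, and $\Pr(A_n(x))\to0$ by Markov's inequality. If $\Phi'(x)>0$,
divide the window into $4K^3$ equal open parts. Each has probability
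$(1+o(1))\Phi'(x)h/(2K^2)$, and on $A_n(x)$ one of them is empty. Since
$nh\to\infty$, again $\Pr(A_n(x))\to0$. By dominated convergence,
$\limsup h\,\E\|\eta\|_1\leq3/K$, and $K$ was arbitrary.

\paragraph{The bias term.}

Let $y=f_0(x_{1:n})$ and $g=D^mf_0$. By \eqref{eq:dist},
$\|(\bB_\lambda-\bS_\lambda)y\|_2^2/\lambda\lesssim J(f_0)$. So by dominated
convergence, it suffices to show that this ratio tends to zero almost surely,
when the designs are formed from a single infinite sample. The spaces
$\cS=\cS_n$ then increase with $n$. Let $\cS_\infty$ be the closure of their
union in $L_2[0,1]$, and for $u\in L_2[0,1]$ define
$$
\Delta_n(u)=\min_{s\in\cS_n}\big(\|s-u\|_{L_2}^2+\lambda\|a\|_2^2\big)^{1/2}.
$$
Each $\Delta_n$ is 1-Lipschitz.

Let $P_ng$ and $Q_ng$ be the splines with coefficient vectors $\bG^{-1}\bC y$
and $\bW^{-1}\bC y$. The vector $\bT^{-1}\bC y$ minimizes
$$
(c-\bG^{-1}\bC y)^\T\bG(c-\bG^{-1}\bC y)+\lambda\|\bC^\T c\|_2^2
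$$
over $c$, and $(\bT+\bL)^{-1}\bC y$ minimizes the same criterion with $\bW$ in
place of $\bG$. By \eqref{eq:dual} and \eqref{eq:stab},
\begin{equation}
\label{eq:bias}
\|(\bI-\bS_\lambda)y\|_2^2\leq\lambda\Delta_n(P_ng)^2, \qquad
\|(\bI-\bB_\lambda)y\|_2^2\lesssim\lambda\Delta_n(Q_ng)^2.
\end{equation}

The sequences $P_ng$ and $Q_ng$ are relatively compact in $\cS_\infty$. Indeed,
by \eqref{eq:peano}, $P_n$ is the orthogonal projection onto $\cS_n$, so $P_ng$
converges. The coefficients of $Q_ng$ are the averages $\int N_ig/w_i$, so $Q_n$
is an $L_2$ contraction by Jensen's inequality. If $g$ is continuously
differentiable, then the $i$th coefficient is a value of $g$ in $[x_i,x_{i+m}]$.
In that case $|Q_ng|\leq\|g\|_{L_\infty}$, and by \eqref{eq:rec} the total
variation of $Q_ng$ is at most $2\|g\|_{L_\infty}+(m+1)\|Dg\|_{L_\infty}$.
Helly's selection theorem gives relative compactness for such $g$. It extends to
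all $g\in L_2$ by density and the contraction property.

Next we show that, almost surely, $\Delta_n\to0$ pointwise on $\cS_\infty$.
Almost surely, every sample point lies in the support of the distribution, and
the empirical distribution functions converge uniformly. As $\Delta_n$ is a
seminorm and is 1-Lipschitz, it suffices to consider a B-spline $u$ whose $m+1$
knots are sample points. Choose small, separated neighborhoods of these knots.
For large $n$, each contains a fixed positive fraction of the design. Let $s$ be
the average of the B-splines obtained by selecting one design point from each
neighborhood. These B-splines have uniformly bounded jumps, so as in Appendix
\ref{app:test}, $\lambda\|a\|_2^2=O(\lambda/n)=O(h^{2m})\to0$. A B-spline
depends continuously on its knots, so $\|s-u\|_{L_2}$ can be made arbitrarily
small by shrinking the neighborhoods. Hence $\Delta_n(u)\to0$.

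Being 1-Lipschitz, the functions $\Delta_n$ tend to zero uniformly on compact
subsets of $\cS_\infty$. Both right-hand sides in \eqref{eq:bias} are therefore
$o(\lambda)$, and so is $\|(\bB_\lambda-\bS_\lambda)y\|_2^2$. As
$\lambda/n=h^{2m}$, this completes the proof.

\end{document}
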